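# INTERPOLATING YIELD CURVES WITHOUT KNOWING THEIR DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When few coupon bonds are quoted each day, the best estimate of the discount function is its conditional mean under the true dynamic model. We show that this filter can be learned at the rate of one dimensional nonparametric regression. We assume that the curves lie in a Hölder ball of order $\beta$ and are driven by finitely many hidden Markov factors with a sufficiently smooth transition density and bounded moments. Pricing errors are Gaussian, and the daily number of quotes has Poisson or lighter tails. The link from factors to curves and the payment dates are arbitrary, and no mixing condition is imposed. A single estimator, which knows neither $\beta$ nor the number of factors, values the next quoted bond with average excess squared error $O(T^{-2\beta/(2\beta+1)})$ over $T$ days. For $n$ randomly sampled coupon bonds a day, the same rate holds for the whole curve, relative to the filter that uses $n-1$ of that day's quotes. The rate is optimal, and the loss of one quote is unavoidable. The proof shows that the moment functions of a random Hölder curve have metric entropy of the same order as a single curve. The estimator is a theoretical construction.

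*Key words:* Coupon bonds; Hidden Markov model; Metric entropy; Minimax regret; Nonlinear filtering; Yield curve.

## 1 Introduction

The discount function is not observed. It must be inferred from coupon bonds, each of which reveals one noisy linear combination of its values. Methods for doing this from one day's prices include those of McCulloch (1971) and Nelson and Siegel (1987). Linton, Mammen, Nielsen and Tanggaard (1998), henceforth LMNT, constructed a kernel estimator and gave conditions under which it has the rate of one dimensional regression.

Their theory lets the number of bonds on a given day tend to infinity. Their application has 24 bonds a day for six years. In such data much of the work is interpolation between payment dates. LMNT remark in their section 2 that doing this properly calls for a formal dynamic model, and they set the problem aside. Later work specifies a parametric model and filters the curve from bond prices, see Cortazar, Schwartz and Naranjo (2007) and Andreasen, Christensen and Rudebusch (2019). Koo, La Vecchia and Linton (2021) instead smooth over calendar time as well as maturity.

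We ask how much is lost by not knowing the model. The benchmark is an analyst who knows the true law of the curves and computes the exact nonlinear filter. We construct an estimator whose average excess squared error over $T$ days is of order

$$T^{-\gamma},\qquad \gamma=\frac{2\beta}{2\beta+1},$$

where $\beta$ is the smoothness of the curves in maturity. This is also the optimal rate for estimating a curve that never moves. In terms of rates, therefore, ignorance of the dynamics costs nothing, not even a logarithm.

The result requires Gaussian errors, light tails for the number of quotes, curves in a fixed Hölder ball, and Markov factors with smooth transitions and bounded moments. The number of factors does not enter the rate. The factors need not be stationary or ergodic. The curve may depend on them in a discontinuous and random way, so it need not lie in any finite dimensional family. For arbitrary stationary dynamics the same estimator has vanishing regret, but we obtain no rate.

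The model itself is not identified, and we do not estimate it. With Gaussian errors, prices depend on the law of a curve through its moment functions $E[d(\tau_1)\cdots d(\tau_r)]$. These have $r$ arguments, but we show that they can be described to uniform accuracy $\delta$ with $O(\delta^{-1/\beta})$ bits. We then show that the same number of bits suffices to approximate a whole dynamic model.

For independent days this is the empirical Bayes problem of Robbins (1956) with a function as parameter. For finite dimensional parameters, see Jiang and Zhang (2009) and Chen and Wu (2026). Delaigle and Meister (2021) obtain polynomial rates for the density of an infinite dimensional Gaussian mixture, from fully observed paths and under an exponential decay condition. For sparsely observed curves, Yao, Müller and Wang (2005) estimate the best linear predictor. The closest dynamic result is that of Han, Jiang and Wu (2024), who treat prediction in hidden Markov models with finitely many states and no mixing condition. We follow them in coding the hidden states together with the data.

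We borrow several other tools. Mixing over a net follows Yang and Barron (1999), and comparing Gaussian mixtures through moments follows Ghosal and van der Vaart (2001). The entropy bound uses Maurey's sampling argument [Pisier (1981)]. The stationary case uses the universal coding argument of Ryabko (1988).

Section 2 describes the models and the benchmark. Section 3 defines the estimator, and section 4 gives its properties and the lower bounds. Section 5 discusses extensions and limitations. All proofs are in the appendix.

## 2 Interpolation with a Known Model

Scale maturities to $[0,1]$. Let $\mathcal C$ be the set of continuous functions on $[0,1]$ bounded by one in absolute value. A bond $B$ pays amounts $b_j$ at dates $\tau_j$, normalized so that $\sum_j|b_j|\le1$. Its value under a curve $f$ is $\langle B,f\rangle=\sum_jb_jf(\tau_j)$. On day $t$ we observe $N_t$ bonds and their prices

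$$p_{ti}=\langle B_{ti},d_t\rangle+\sigma\varepsilon_{ti},\qquad i=1,\dots,N_t. \tag{1}$$

A *model* $\theta$ consists of a law for the sequence $d_1,d_2,\dots$ in $\mathcal C$ and a noise level $\sigma\in(0,1]$.

Let $d^\theta_{t,k}$ be the conditional mean of $d_t$ under $\theta$, given all earlier days and the first $k$ quotes of day $t$. Write $d^*_{t,k}$ for this curve under the true model. An *estimator* is any family of continuous curves $\widehat d_{t,k}$ computed from the same information. Its regret is

$$\mathrm{Reg}_T=\frac1T\,E\sum_{t=1}^T\sum_{k=0}^{N_t-1}\langle B_{t,k+1},\widehat d_{t,k}-d^*_{t,k}\rangle^2 . \tag{2}$$

Since $d^*_{t,k}$ is a conditional mean, this is the daily mean squared error in valuing each bond just before it is quoted, minus the same quantity for the true filter.

For $\beta>0$ and $R\ge1$, put $l=\lceil\beta\rceil-1$. Let $\mathcal D=\mathcal D(\beta,R)$ consist of the $f\in\mathcal C$ whose derivatives up to order $l$ are bounded by $R$ and which satisfy $|f^{(l)}(x)-f^{(l)}(y)|\le R|x-y|^{\beta-l}$.

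Let $q\ge1$ be an integer and put $s=\lceil200q(1+\beta)\rceil$. A model is of *type* $(\beta,R,q)$ if $\sigma\ge1/R$ and the curves are generated as follows.

(i) The factors $X_0,X_{1/2},X_1,\dots$ form a time homogeneous Markov chain in $\mathbb R^q$. Its transition density $g(x,y)$ is $s$ times continuously differentiable, and for all $|\alpha|\le s$ and $j\ge0$,

$$\sup_x\int|\partial_x^\alpha g(x,y)|\,dy\le R,\qquad \sup_{x,y}|\partial_y^\alpha g(x,y)|\le R,\qquad E|X_{j/2}|^s\le R. \tag{3}$$

(ii) Given the factors, the curves are independent and $d_t$ has law $\Gamma(X_t)$. Here $\Gamma$ is an arbitrary Markov kernel from $\mathbb R^q$ to $\mathcal D(\beta,R)$.

The half days are available whenever the factors evolve in continuous time. We have not tried to make $s$ small.

Condition (3) holds, for some $R$, for every stationary nondegenerate Ornstein–Uhlenbeck process. It also covers switching between a fixed number of regimes, each represented by a smooth bump. In that case $R$ does not depend on the transition matrix, which may be reducible, periodic or arbitrarily persistent.

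Condition (ii) includes $d_t=D(X_t,\cdot)$ for any measurable $D$ with values in $\mathcal D$. For example, in an arbitrage free Markov model whose short rate lies in $[0,R]$, the discount functions belong to $\mathcal D(1,R)$.

## 3 Interpolation without a Model

### 3.1 The Estimator

Take a countable list of models with positive weights $w_\theta$ summing to one. Let $L^\theta_{t,k}$ be the density under $\theta$ of the prices observed so far, with the bonds treated as fixed. Our estimator is

$$\widehat d_{t,k}=\frac{\sum_\theta w_\theta L^\theta_{t,k}\,d^\theta_{t,k}}{\sum_\theta w_\theta L^\theta_{t,k}} . \tag{4}$$

It is the conditional mean of $d_t$ under the mixture $\Pi=\sum_\theta w_\theta P_\theta$, where $P_\theta$ is the law of curves and data under $\theta$. The mechanism that selects the bonds does not enter (4).

### 3.2 The List of Models

Proposition 1 below supplies finite sets $\mathcal N(\beta,R,q,\delta)$ that approximate all models of type $(\beta,R,q)$. For all positive integers $i_1,i_2,R,q,j$, spread the mass $2^{-1-i_1-i_2-R-q-j}$ evenly over $\mathcal N(i_1/i_2,R,q,2^{-j})$. This uses half of the total mass.

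Next fix a countable dense subset of $\mathcal C$. Consider the models in which $\sigma$ is rational and $(d_t)$ is a Markov chain of finite order on a finite part of this subset, with uniform initial law and positive rational transition probabilities. Give each of these countably many models a positive share of the remaining mass.

The list is fixed once and for all. It does not depend on $T$, on the bonds, or on the true model.

## 4 Asymptotic Properties

We write $K(P,Q)$ for Kullback–Leibler divergence, $P^T$ for the law of the data of the first $T$ days, and $\|G\|$ for the total variation norm of a signed measure. The logarithm of the least number of closed sup norm balls of radius $\delta$ that cover a set $\mathcal E$ is $H(\delta,\mathcal E)$.

### 4.1 The Size of the Model Class

For a signed measure $G$ on $\mathcal D(\beta,R)$, put

$$\mu_r^G(\tau_1,\dots,\tau_r)=\int f(\tau_1)\cdots f(\tau_r)\,G(df),\qquad \mathcal M_r=\{\mu_r^G:\|G\|\le1\}.$$

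**THEOREM 1 [ENTROPY OF MOMENT FUNCTIONS].** *For every $\beta>0$ and $R\ge1$ there is $A\ge1$ such that, for all $r\ge1$ and $\delta>0$,*

$$H(\delta,\mathcal M_r)\le (A^r/\delta)^{1/\beta}.$$

The order $\delta^{-1/\beta}$ is that of $\mathcal D$ itself [Kolmogorov and Tikhomirov (1959)]. Moment functions have mixed smoothness, but bounds based on that fact alone carry powers of $\log(1/\delta)$ that grow with $r$, see Dũng, Temlyakov and Ullrich (2018).

**Assumption for Proposition 1 and Theorem 2**

(A1) Equation (1) holds with independent standard normal errors, independent of the curves and factors. The list $(N_t,B_{t1},\dots,B_{tN_t})$ is a function of the data of earlier days and of a random variable $\zeta_t$. The $\zeta_t$ are independent of each other and of the curves, factors and errors. For some $\lambda>0$ and all $c\ge1$,

$$E[c^{N_t}\mid\text{earlier data}]\le e^{\lambda(c-1)} .$$

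The last condition holds if $N_t\le\lambda$, or if $N_t$ is conditionally Poisson with mean $\lambda$. Nothing is assumed about the number or timing of payments. Coupon dates may lie on a common calendar, and the same bonds may be quoted day after day.

**PROPOSITION 1.** *For each $(\beta,R,q)$ and $\delta\in(0,1]$ there is a finite set of models $\mathcal N=\mathcal N(\beta,R,q,\delta)$ with $\log|\mathcal N|\le C\delta^{-1/\beta}$ and the following property. For each $\theta$ of type $(\beta,R,q)$ there is $\theta'\in\mathcal N$ such that, under (A1) and for all $T$,*

$$K(P_\theta^T,P_{\theta'}^T)\le C(1+T\delta^2).$$

*The constant $C$ depends only on $(\beta,R,q,\lambda)$ and is locally bounded in $\beta$.*

### 4.2 Valuing the Next Bond

**THEOREM 2 [REGRET AGAINST THE TRUE FILTER].** *Suppose that (A1) holds, and let $\widehat d$ be the estimator (4).*

*(a) For every $(\beta,R,q)$ there is $C=C(\beta,R,q,\lambda)$ such that, for all models of that type and all $T\ge1$,*

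$$\mathrm{Reg}_T\le C\,T^{-2\beta/(2\beta+1)} .$$

*(b) If $(d_t)$ is any stationary process in $\mathcal C$ and $\sigma\in(0,1]$, then $\mathrm{Reg}_T\to0$.*

The proof gives the same bounds for the divergence between the true and estimated conditional laws of the next price, averaged as in (2). Thus the whole predictive distribution is learned.

### 4.3 Estimating the Whole Curve

To recover the curve at all maturities, the quoted bonds must explore them over time.

**Additional assumption for Theorems 3 and 4**

(A2) The $N_t$ are i.i.d. copies of a variable $N$ with $\Pr(N>0)>0$. Independently of them, the bonds are i.i.d. with law $\nu$. Counts and bonds are independent of the curves, factors and errors. For some $c_0,\Delta>0$, the maturity $\tau$ has a density between $c_0$ and $1/c_0$ on $[0,1]$, the payment at $\tau$ is at least $c_0$, and the other payments fall on positive dates among $\tau-\Delta,\tau-2\Delta,\dots$.

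The coupons need not be small. Write $\|f\|_\nu^2=\int\langle B,f\rangle^2\nu(dB)$. We show in the appendix that (A2) implies

$$C_\nu^{-1}\|f\|_2^2\le\|f\|_\nu^2\le C_\nu\|f\|_2^2 . \tag{5}$$

The left inequality plays the part of the operator condition in LMNT. It is the only property of $\nu$ used in the next theorem.

When $\Pr(N\ge k)>0$, put

$$e_k=\frac1T\sum_{t=1}^TE\big[\|\widehat d_{t,k}-d^*_{t,k}\|_2^2\,\big|\,N_t\ge k\big].$$

This is the integrated mean squared error of $\widehat d_{t,k}$ as an estimate of $d_t$, minus that of the true filter.

**THEOREM 3 [THE WHOLE CURVE].** *Suppose that (A1) and (A2) hold and that the model is of type $(\beta,R,q)$. Then the estimator (4) satisfies*

$$\sum_{k\ge0}\Pr(N>k)\,e_k\le CT^{-\gamma},\tag{6}$$

*with $C=C(\beta,R,q,\lambda,\nu)$. In particular:*

*(a) If $N\equiv n$, then $e_{n-1}\le CT^{-\gamma}$.*

*(b) If quotes arrive during each day at the times of an independent Poisson process of rate $\lambda$, then the excess integrated squared error of the current estimate, averaged over clock time, is $O(T^{-\gamma})$. Averaged over closing times it is $O(T^{-\gamma}\log T)$.*

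### 4.4 Lower Bounds

**THEOREM 4 [OPTIMALITY].** *Suppose that (A1) and (A2) hold. Let $\sigma=1$ and $\beta>0$.*

*(a) Fix $k$ with $\Pr(N\ge k)>0$. There is $c>0$ such that, for every $T$ and every estimator, some model with $d_1=d_2=\dots=f$ for a nonrandom $f\in\mathcal D(\beta,1)$ has $e_k\ge cT^{-\gamma}$. The same holds with $\mathrm{Reg}_T$ in place of $e_k$.*

*(b) Let $N\equiv n$. There are $c>0$ and two models with i.i.d. curves in $\mathcal D(\beta,1)$ such that, for every $T$ and every estimator, $e_n\ge c$ under one of them.*

These models are of type $(\beta,R,q)$ for large $R$: take i.i.d. Gaussian factors and a constant $\Gamma$. Hence $T^{-\gamma}$ is the exact minimax order for such $R$, and $n-1$ cannot be replaced by $n$ in Theorem 3(a).

## 5 Extensions and Conclusions

Forward rates depend on the slope of the curve. If $\beta>1$ and $(\beta,R)$ are known, replace $\widehat d_{t,k}$ by its $L_2$ projection on the convex set $\mathcal D$. This set contains $d^*_{t,k}$, so the error $e$ does not increase in $L_2$ norm. Comparing $e$ with its Taylor polynomials on $1/h$ intervals of length $h$ gives $\|e'\|_2\le C(h^{-1}\|e\|_2+h^{\beta-1})$. In Theorem 3(a), the slope of the true filter is therefore recovered with average squared error $O(T^{-2(\beta-1)/(2\beta+1)})$.

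Our results concern what the data can reveal, and they do not provide a practical algorithm. The list in section 3 is very large, and our constants grow rapidly with $\lambda$ and $1/\sigma$. Gaussian affine models, whose yields are unbounded, are covered by the rate results only if their curves are truncated. We do not know whether the logarithm for closing times is necessary, or how far normality of the errors can be relaxed.

Within these limits, the one dimensional rate that LMNT found for a single large cross section also governs a long sequence of small ones, with a moving curve and an unknown model.

## 6 Appendix: Proofs of Theorems

The constant $C$ may change from line to line. It never depends on $\delta$, $T$, $r$ or the particular model. The constants in the first two proofs are locally bounded in $\beta$. They come from geometric series whose ratios stay away from one, and from spaces of polynomials of bounded degree.

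**LEMMA 1.** *Let $\mathcal P$ be the convex hull of the arrays $c^1\otimes\dots\otimes c^r$ with $c^i\in\{-1,1\}^{D_i}$. Put $D=\max_iD_i$ and $D'=D^{-1}\prod_iD_i$. For $0<\kappa<1$ and $0<\delta<1$,*

$$H(\delta,\mathcal P)\le C_\kappa\, rD\,(D')^{1-\kappa/2}\,\delta^{-3\kappa}.$$

PROOF. Rounding each entry gives

$$H(\delta,\mathcal P)\le DD'\log(2/\delta).\tag{7}$$

For a second bound, write $x\in\mathcal P$ as the mean of a random product of sign vectors. Average $S=\lceil2\delta^{-2}\log(2D')\rceil$ independent copies. By Hoeffding's inequality, a given entry of the average differs from that of $x$ by more than $\delta$ with probability at most $2e^{-S\delta^2/2}\le1/D'$. Some realization therefore has at most $D$ such entries.

To describe $x$ within $\delta$, record the sampled signs, a set of $D$ positions containing the bad entries, and rounded values of $x$ at those positions. There are at most $2^{SrD}(eD')^D(2/\delta)^D$ descriptions. Hence

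$$H(\delta,\mathcal P)\le CrD\delta^{-2}\log(2D')\le CrD\delta^{-2}(D')^{1/2}.\tag{8}$$

Multiply the $(1-\kappa)$th power of (7) by the $\kappa$th power of (8), and use $\log(2/\delta)\le C_\kappa\delta^{-\kappa}$. ■

**PROOF OF THEOREM 1.** For $f\in\mathcal D$ and $a\ge0$, let $f_a$ be the piecewise Taylor polynomial of degree $l$ on the $2^a$ dyadic intervals. Put $f_{-1}=0$. Since $\|f-f_a\|_\infty\le R2^{-\beta a}$, the difference $f_a-f_{a-1}$ is a piecewise polynomial bounded by $C2^{-\beta a}$. Expanding it in rescaled monomials gives

$$f=A_0\sum_{a\ge0}2^{-\beta a}\sum_{j=1}^{(l+1)2^a}c_{aj}(f)\psi_{aj},\qquad |c_{aj}(f)|\le1,\qquad\sum_j|\psi_{aj}|\le1 .$$

Here $A_0$ and the $\psi_{aj}$ do not depend on $f$, and the coefficients are continuous on $\mathcal D$.

Thus $\mu_r^G$ is a uniformly convergent sum of blocks indexed by $\mathbf a=(a_1,\dots,a_r)$. Block $\mathbf a$ is

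$$z_{\mathbf a}\sum_{j_1,\dots,j_r}x_{\mathbf a}(j_1,\dots,j_r)\prod_{i=1}^r\psi_{a_ij_i}(\tau_i),\qquad z_{\mathbf a}=A_0^r2^{-\beta\sum_ia_i},$$

where $x_{\mathbf a}=\int c_{a_1\cdot}(f)\otimes\dots\otimes c_{a_r\cdot}(f)\,G(df)$. The polytope $\mathcal P$ with $D_i=(l+1)2^{a_i}$ is symmetric and contains the integrand, so it contains $x_{\mathbf a}$. Changing each entry of $x_{\mathbf a}$ by at most $\eta$ changes the block by at most $z_{\mathbf a}\eta$. We cover the blocks separately. Radii then add, and so do entropies.

Put $\kappa=1/(12\beta+1)$ and fix $\delta_0>0$. Group the blocks by the position of the first largest coordinate of $\mathbf a$ and by the vector $\mathbf a'$ of the other coordinates. Let $|\mathbf a'|$ be the sum of those coordinates. Within a group only the largest coordinate $b$ varies. Define $\eta$ and a real number $y$ by

$$\eta=\delta_02^{-\beta\kappa|\mathbf a'|/4}=A_0^r2^{-\beta(y+|\mathbf a'|)} .$$

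Then $z_{\mathbf a}=\eta2^{\beta(y-b)}$. Cover block $\mathbf a$ with radius $\eta2^{-\beta|y-b|}$. The radii in a group sum to at most $C\eta$.

If $b\ge y$, one ball centred at zero suffices. This is the case for all but finitely many blocks. If $b<y$, apply Lemma 1 with accuracy $2^{-2\beta(y-b)}$. Since $6\beta\kappa\le1/2$, the entropy of the block is at most

$$C^r2^{b}\,2^{(1-\kappa/2)|\mathbf a'|}\,2^{6\beta\kappa(y-b)}\le C^r\,2^{y+|\mathbf a'|}\,2^{-\kappa|\mathbf a'|/2}\,2^{-(y-b)/2}.$$

Now $2^{y+|\mathbf a'|}=(A_0^r/\delta_0)^{1/\beta}2^{\kappa|\mathbf a'|/4}$. Summing over $b<y$, the entropy of a group is at most $C^r\delta_0^{-1/\beta}2^{-\kappa|\mathbf a'|/4}$.

Finally sum over the $r$ positions and over $\mathbf a'$. The sums over $\mathbf a'$ are products of $r-1$ geometric series. The total radius is at most $C^r\delta_0$, and the total entropy is at most $C^r\delta_0^{-1/\beta}$. Take $\delta_0=C^{-r}\delta$. ■

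Put $\rho=2A$ and $\mu_0^G=G(\mathcal D)$, and define the seminorm

$$|G|_*=\sup_{r\ge0}\rho^{-r}\|\mu_r^G\|_\infty\le\|G\| .$$

Cover each $\mathcal M_r$, $r\ge0$, with radius $\delta\rho^r/2$. By Theorem 1 the entropies sum to at most

$$\log\lceil2/\delta\rceil+\sum_{r\ge1}(2^{1-r}/\delta)^{1/\beta}\le C\delta^{-1/\beta}.$$

Choosing one member from each nonempty cell of the product cover gives the following fact.

(N) *For every $\delta>0$, the set $\{G:\|G\|\le1\}$ contains a $\delta$-net for $|\cdot|_*$ with at most $\exp(C\delta^{-1/\beta})$ elements. So does the set of probability measures on $\mathcal D$.*

**LEMMA 2.** *Fix $N\ge1$ bonds. Let $\pi_{G,\sigma}$ be the density of their prices when the curve has law $G$ on $\mathcal D$. If $1/R\le\sigma\le1$ and $\sigma\le\sigma'\le(1+\delta)\sigma$ with $\delta\le1$, then*

$$K(\pi_{G,\sigma},\pi_{G',\sigma'})\le C^N\big(|G-G'|_*^2+\delta^2\big).$$

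PROOF. Let $\phi_\sigma$ be the $N(0,\sigma^2I_N)$ density and put $x_i=\langle B_i,f\rangle$. Then

$$\pi_{G,\sigma}(p)=\phi_\sigma(p)\int\exp\Big\{\sigma^{-2}\sum_i(p_ix_i-x_i^2/2)\Big\}G(df).$$

The integral against $G-G'$ of a monomial of degree $r$ in the $x_i$ is the integral of $\mu_r^{G-G'}$ against a product of $r$ cash flows. Its modulus is thus at most $\rho^r|G-G'|_*$. Expanding the exponential and taking absolute values of the coefficients gives

$$|\pi_{G,\sigma}-\pi_{G',\sigma}|(p)\le|G-G'|_*\,\phi_\sigma(p)\exp\Big\{\sigma^{-2}\sum_i(\rho|p_i|+\rho^2/2)\Big\}.$$

Since $\sigma\le\sigma'\le2\sigma$ and $|x_i|\le1$, we also have

$$\pi_{G',\sigma'}(p)\ge2^{-N}\pi_{G',\sigma}(p)\ge2^{-N}\phi_\sigma(p)\exp\Big\{-\sigma^{-2}\sum_i(|p_i|+1/2)\Big\}.$$

Bounding $K$ by the $\chi^2$ divergence, we get

$$K(\pi_{G,\sigma},\pi_{G',\sigma'})\le2\int\frac{(\pi_{G,\sigma}-\pi_{G',\sigma})^2}{\pi_{G',\sigma'}}+2\chi^2(\pi_{G',\sigma},\pi_{G',\sigma'}).$$

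The two preceding bounds factorize over $i$, so the integral is at most $C^N|G-G'|_*^2$. By joint convexity, the last divergence is at most

$$\chi^2(\phi_\sigma,\phi_{\sigma'})=(1-\xi^2)^{-N/2}-1,\qquad \xi=1-\sigma^2/\sigma'^2\le\min(2\delta,3/4).$$

This is at most $C^N\delta^2$. ■

**PROOF OF PROPOSITION 1.** Fix $\theta$ of type $(\beta,R,q)$. Put $U_t=X_{t-1/2}$ and $V_t=(U_t,U_{t+1})$. For $v=(u,u')$ define

$$M(v)=\int g(u,x)g(x,u')\,\Gamma(x)\,dx,\qquad m(v)=M(v)(\mathcal D),\qquad G_v=M(v)/m(v).$$

Then $(U_t)$ is a Markov chain with transition density $m\le R$, and $m(V_t)>0$ almost surely. Given this chain, the curves are independent with laws $G_{V_t}$. We approximate $m$ and $G_v$. The difficulty is that $m$ may be arbitrarily small.

Below, $V$ stands for any one $V_t$, and $[Y]_2=(EY^2)^{1/2}$. All bounds are uniform in $t$.

*Step 1: finite dimensional approximation.* For $a\ge0$, cut $Q_a=[-2^a,2^a)^{2q}$ into cubes of side $2^{-a}$. By (3),

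$$\int|\partial_v^\alpha\{g(u,x)g(x,u')\}|\,dx\le R^2\qquad(|\alpha|\le s).$$

Apply Taylor's formula with integral remainder inside the integral defining $M$. This gives a piecewise polynomial $M_a$ of degree less than $s$, whose coefficients are signed measures of norm at most $C$, such that

$$\|M(v)-M_a(v)\|\le C2^{-sa}\qquad(v\in Q_a).\tag{9}$$

The same formula shows that $M$ is continuous in norm. The coefficients of $M_a$ span a space $W_a$ of dimension at most $C2^{4qa}$.

Let $S_a=\{v\in Q_a:m(v)\ge2^{-sa/2}\}$. By the moment bound in (3), and because $m(U_t,\cdot)$ is the conditional density of $U_{t+1}$,

$$\Pr(V\notin Q_a)\le C2^{-sa},\qquad \Pr(V\notin S_a)\le C2^{-sa}+C2^{qa}2^{-sa/2}\le C2^{-sa/4}.\tag{10}$$

The total variation distance from $G_v$ to $W_a$ is at most $C2^{-sa/2}$ on $S_a$, by (9), and at most one elsewhere. Hence

$$[\operatorname{dist}(G_V,W_a)]_2\le C2^{-sa/8}.$$

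*Step 2: a series with small coefficients.* We use Auerbach's lemma [Lindenstrauss and Tzafriri (1977)] together with the Hahn–Banach theorem. They show that a $D$ dimensional subspace of a normed space has a basis of unit vectors whose coordinate functionals extend to the whole space with norm one. In particular the subspace is the range of a projection of norm at most $D$.

Let $\Lambda_a$ be such a projection onto $W_a$, and put $\Lambda_{-1}=0$. Then

$$\big[\|G_V-\Lambda_aG_V\|\big]_2\le C2^{(4q-s/8)a}.\tag{11}$$

Take an Auerbach basis $(E_{aj})_j$ of $W_a+W_{a-1}$, where $W_{-1}=\{0\}$, and write

$$(\Lambda_a-\Lambda_{a-1})G=\sum_j\ell_{aj}(G)E_{aj}.$$

There are at most $C2^{4qa}$ terms, and $|\ell_{aj}(G)|\le\|(\Lambda_a-\Lambda_{a-1})G\|$. Therefore

$$\|\ell_{aj}\|\le C2^{4qa},\qquad[\ell_{aj}(G_V)]_2\le C2^{(4q-s/8)a}.\tag{12}$$

We pad with zeros so that the number of terms does not depend on $\theta$.

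*Step 3: coding.* Let $J$ be the least nonnegative integer with $2^{-sJ/16}\le\delta$, so that $2^J\le2\delta^{-16/s}$. We record three things.

First, for $a\le J$, record an element $\widetilde E_{aj}$ of a fixed net from (N) such that $\|\widetilde E_{aj}\|\le1$ and

$$|E_{aj}-\widetilde E_{aj}|_*\le\delta2^{5q\beta a}.$$

The logarithm of the number of possibilities is at most $\sum_aC2^{4qa}2^{-5qa}\delta^{-1/\beta}\le C\delta^{-1/\beta}$.

Second, round the coefficients of the real piecewise polynomials $\ell_{aj}(M_J(\cdot))$, $a\le J$, to multiples of $2^{-sJ}$. Call the results $h_{aj}$. Do the same for $M_J(\cdot)(\mathcal D)$, and add a suitable fixed multiple of $2^{-sJ}$ to obtain $\widetilde m$. By (9) and (12), on $Q_J$,

$$|h_{aj}-\ell_{aj}(M)|\le C2^{(4q-s)J},\qquad m<\widetilde m\le m+C2^{-sJ}.\tag{13}$$

There are at most $C2^{8qJ}$ coefficients, each with at most $C2^{(4q+s)J}$ possible values. The logarithm of the number of possibilities is at most

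$$C(J+1)2^{8qJ}\le C2^{9qJ}\le C\delta^{-144q/s}\le C\delta^{-1/\beta}.$$

Third, record the least $\sigma'\ge\sigma$ of the form $(1+\delta)^{-j}$ with $j\ge0$. There are at most $C/\delta$ possibilities.

We now build a model $\theta'$ from this record alone. The set $\mathcal N$ consists of all models so obtained, and it has the required size.

*Step 4: the curves under $\theta'$.* Put

$$\widetilde G_v=\sum_{a\le J}\sum_j\frac{h_{aj}(v)}{\widetilde m(v)}\widetilde E_{aj}\qquad(v\in Q_J),$$

and $\widetilde G_v=0$ elsewhere. On $S_J$,

$$G_v-\widetilde G_v=(G_v-\Lambda_JG_v)+\sum_{a,j}\ell_{aj}(G_v)(E_{aj}-\widetilde E_{aj})+\sum_{a,j}\Big(\ell_{aj}(G_v)-\frac{h_{aj}(v)}{\widetilde m(v)}\Big)\widetilde E_{aj}.$$

We bound the root mean square of the seminorm $|\cdot|_*$ of each term at $v=V$, on the event $V\in S_J$.

By (11), the first term contributes at most $C2^{-sJ/16}\le C\delta$. By (12), the second contributes at most

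$$C\delta\sum_{a\ge0}2^{(8q+5q\beta-s/8)a}\le C\delta,$$

because $s/8\ge25q(1+\beta)$. For the third, (12) and (13) give, on $S_J$,

$$\Big|\ell_{aj}(G_v)-\frac{h_{aj}}{\widetilde m}\Big|\le\frac{|\ell_{aj}(M)-h_{aj}|+|\ell_{aj}(G_v)|(\widetilde m-m)}{m}\le C2^{(4q-s/2)J}.$$

So it contributes at most $C2^{(8q-s/2)J}\le C\delta$.

Let $G'_v$ be the first element nearest to $\widetilde G_v$ in a fixed $\delta$-net of probability measures from (N). Then

$$|G_v-G'_v|_*\le\min\{2,\ 2|G_v-\widetilde G_v|_*+\delta\}.$$

Since $\Pr(V\notin S_J)\le C\delta^4$ by (10), we obtain

$$E|G_V-G'_V|_*^2\le C\delta^2.\tag{14}$$

*Step 5: the states under $\theta'$.* Let $g_0$ be the probability density on $\mathbb R^q$ proportional to $e^{-|u|}$. Define the transition density

$$m'(u,u')=Z(u)^{-1}\big\{\widetilde m(u,u')\mathbf 1_{Q_J}(u,u')+\delta^2g_0(u')\big\},$$

where $Z(u)$ normalizes. By (13), $Z(u)\le1+C2^{(q-s)J}+\delta^2\le1+C\delta^2$.

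On $Q_J$ we have $m/m'\le Z$. Elsewhere $m/m'\le ZR/(\delta^2g_0(u'))$. The Cauchy–Schwarz inequality, (3) and (10) give

$$E\log\frac{m(V)}{m'(V)}\le C\delta^2+C\{1+\log(1/\delta)\}\Pr(V\notin Q_J)^{1/2}\le C\delta^2.\tag{15}$$

Under $\theta'$, let $U_1$ have density $g_0$ and let the chain have transition density $m'$. Given the chain, let the curves be independent with laws $G'_{V_t}$. The noise level is $\sigma'$.

*Step 6: the divergence.* Under $\theta$, the state $U_1$ has density at most $R$ and $E|U_1|\le R$. Its divergence from $g_0$ is therefore at most $C$.

Adjoining $U_1,\dots,U_{T+1}$ to the data cannot decrease the divergence between the two models. Given these states, the earlier data and the list of day $t$, that day's prices have density $\pi_{G_{V_t},\sigma}$ under $\theta$ and $\pi_{G'_{V_t},\sigma'}$ under $\theta'$. The lists have the same conditional laws in both models. The chain rule and Lemma 2 give

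$$K(P^T_\theta,P^T_{\theta'})\le C+\sum_{t\le T}E\log\frac{m(V_t)}{m'(V_t)}+\sum_{t\le T}E\Big[C^{N_t}\big(|G_{V_t}-G'_{V_t}|_*^2+\delta^2\big)\Big].$$

By (A1), the mean of $C^{N_t}$ given the states and the earlier data is bounded. Now apply (14) and (15). ■

**PROOF OF THEOREM 2.** Let $P$ be the true law. We first show that

$$T\,\mathrm{Reg}_T\le4K(P^T,\Pi^T)\le4\{K(P^T,P_{\theta'}^T)+\log(1/w_{\theta'})\}\tag{16}$$

for every listed $\theta'$. The second inequality holds because $\Pi\ge w_{\theta'}P_{\theta'}$.

For the first, condition on the earlier days, the list of day $t$ and its first $k<N_t$ prices. By (A1), the bonds still to be quoted carry no further information about the curve or the model. Let $F$ and $\widehat F$ be the conditional laws of $p_{t,k+1}$ under $P$ and $\Pi$. Their means differ by

$$D=\langle B_{t,k+1},d^*_{t,k}-\widehat d_{t,k}\rangle .$$

The law $\widehat F$ is a mixture of normal laws with means in $[-1,1]$ and variances at most one. By Hoeffding's lemma, its centred moment generating function at $\xi$ is at most $e^{\xi^2}$. The inequality $E_Fh\le K(F,\widehat F)+\log E_{\widehat F}e^h$ then gives $\xi D\le K(F,\widehat F)+\xi^2$. With $\xi=D/2$ we get $D^2\le4K(F,\widehat F)$. By the chain rule, the expected sum of these divergences is $K(P^T,\Pi^T)$. This proves (16).

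(a) We may take $R$ to be an integer. Since $\mathrm{Reg}_T\le4\lambda$, we may also take $T$ large. Put

$$i_2=\lceil\log T\rceil,\qquad i_1=\lfloor\beta i_2\rfloor,\qquad \beta'=i_1/i_2 .$$

Then $l<\beta'\le\beta$, so the true model is also of type $(\beta',R,q)$. Choose $\delta=2^{-j}$ within a factor of two of $T^{-\beta/(2\beta+1)}$. Since $\beta-\beta'\le1/\log T$, we have $\delta^{-1/\beta'}\le C\delta^{-1/\beta}$.

Take $\theta'\in\mathcal N(\beta',R,q,\delta)$ from Proposition 1. By section 3.2, $\log(1/w_{\theta'})\le C(\log T+\delta^{-1/\beta})$. Thus (16) gives

$$T\,\mathrm{Reg}_T\le C(T\delta^2+\delta^{-1/\beta}+\log T)\le CT^{1/(2\beta+1)}.$$

(b) Fix $\delta>0$. By dominated convergence there is a finite part $\mathcal F$ of our dense set such that the nearest element $Y_t\in\mathcal F$ to $d_t$ satisfies $E\|d_t-Y_t\|_\infty^2\le\delta^2$. Ties are broken in a fixed order.

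The process $(Y_t)$ is stationary. Its conditional entropies given $L$ past values decrease to a limit $h$, and the entropy of $(Y_1,\dots,Y_T)$ is at least $Th$. Hence some listed chain on $\mathcal F$, of some order $L$, has expected logarithmic loss at most $h+\delta^2$ per step. The divergence of the law of $(Y_1,\dots,Y_T)$ from this chain is at most $L\log|\mathcal F|+T\delta^2$.

Let $\theta'$ consist of this chain and a rational $\sigma'\in[\sigma,1]$ with $K(N(0,\sigma^2),N(0,\sigma'^2))\le\delta^2$. Compare the true law of $(Y,d,\text{data})$ over $T$ days with a second law. Under it, $Y$ follows the chain, $d$ has its true conditional law given $Y$ (defined arbitrarily on null values of $Y$), and prices are generated from $Y$ and $\sigma'$. The data then have law $P^T_{\theta'}$. By the chain rule and (A1),

$$K(P^T,P^T_{\theta'})\le L\log|\mathcal F|+T\delta^2+\lambda T\delta^2\{1+1/(2\sigma^2)\}.$$

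Insert this in (16) and divide by $T$. Let $T\to\infty$ and then $\delta\to0$. ■

**PROOF OF THEOREM 3.** We first prove (5). Set $f=0$ to the left of the origin. The right inequality follows from $|\langle B,f\rangle|\le\sum_{j\ge0}|f(\tau-j\Delta)|$ and the upper bound on the density of $\tau$.

For the left inequality, note that

$$c_0|f(\tau)|\le|\langle B,f\rangle|+\sum_{j\ge1}|f(\tau-j\Delta)| .$$

Let $I_i=(i\Delta,(i+1)\Delta]\cap[0,1]$. Taking root mean squares on the event $\tau\in I_i$ gives

$$c_0^{3/2}\|f\|_{L_2(I_i)}\le\|f\|_\nu+c_0^{-1/2}\sum_{j<i}\|f\|_{L_2(I_j)}.$$

Induction over the finitely many intervals proves (5).

Under (A2), we may regard each day's quotes as the first $N_t$ terms of an infinite sequence that is independent of $N_t$. Then $\widehat d_{t,k}-d^*_{t,k}$ is defined for all $k$ and is independent of $(N_t,B_{t,k+1})$. So, for any estimator,

$$\mathrm{Reg}_T=\sum_k\Pr(N>k)\frac1T\sum_{t\le T}E\|\widehat d_{t,k}-d^*_{t,k}\|_\nu^2\ge C_\nu^{-1}\sum_k\Pr(N>k)e_k .\tag{17}$$

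With Theorem 2(a), this gives (6) and part (a).

In (b), the expected fraction of a day during which exactly $k$ quotes have arrived is

$$\int_0^1e^{-\lambda u}\frac{(\lambda u)^k}{k!}\,du=\frac{\Pr(N>k)}{\lambda}.$$

The first claim therefore follows from (6).

The error at closing times is $\sum_k\Pr(N=k)e_k$. Since $\Pr(N=k)\le(k+1)\Pr(N>k)/\lambda$, the terms with $k\le\log T$ sum to $O(T^{-\gamma}\log T)$. Since $e_k\le4$, the other terms sum to at most $4\Pr(N>\log T)\le4e^{\lambda(e-1)}/T$. ■

**PROOF OF THEOREM 4.** Let $f_0(\tau)=1-\tau/2$.

(a) Take a nonzero smooth function $\psi$ supported in $(0,1)$. For $\omega\in\{-1,1\}^J$ put

$$f_\omega(\tau)=f_0(\tau)+c_1J^{-\beta}\sum_{j=1}^J\omega_j\psi\big(2J(\tau-\tfrac12)-j+1\big).$$

For a small $c_1>0$ independent of $J$, these curves lie in $\mathcal D(\beta,1)$. When $d_t\equiv f_\omega$, the true filter equals $f_\omega$.

By (5), changing one sign changes the law of the data available to $\widehat d_{t,k}$, $t\le T$, by a divergence of at most $C(\lambda T+k)J^{-2\beta-1}$. Choose $J$ of order $T^{1/(2\beta+1)}$ so that this is at most $1/2$.

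We now use Assouad's argument. Draw $\omega$ uniformly. By Pinsker's inequality, any guess of $\omega_j$ is wrong with probability at least $1/4$. Apply this to the sign that best fits $\widehat d_{t,k}$ in $L_2$ on the $j$th interval. A wrong sign implies squared error at least $cJ^{-2\beta-1}$ on that interval. Summing over $j$ and averaging over $t$, the mean of $e_k$ over $\omega$ is at least a constant times $J^{-2\beta}$, which is of order $T^{-\gamma}$. The claim for $\mathrm{Reg}_T$ follows from the case $k=0$ and (17).

(b) Choose an interval $I\subset[1/2,1]$ of length less than $\Delta$. Let $\psi_0,\dots,\psi_n$ be nonzero, nonnegative smooth functions with disjoint supports in $I$. Take them small enough that all curves $f_0+\sum_j\omega_j\psi_j$ with $\omega_j=\pm1$ lie in $\mathcal D(\beta,1)$. In the two models $\theta_\pm$, the signs are drawn afresh each day, uniformly subject to $\prod_{j=0}^n\omega_j=\pm1$.

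Any $n$ of the signs are independent and uniform in both models. Each bond has at most one payment in $I$, so a day's prices involve at most $n$ signs. The data therefore have the same law under $\theta_+$ and $\theta_-$.

With positive probability, bond $i$ matures where $\psi_i>0$ for each $i=1,\dots,n$. On this event, given the data, $\omega_1,\dots,\omega_n$ are independent with means

$$y_i=\tanh\{\langle B_{ti},\psi_i\rangle(p_{ti}-\langle B_{ti},f_0\rangle)\},$$

which are almost surely nonzero. The conditional mean of $\omega_0$ is then $\pm\prod_iy_i$ under $\theta_\pm$. Hence

$$E\|d^{\theta_+}_{t,n}-d^{\theta_-}_{t,n}\|_2^2\ge4c$$

for some $c>0$ that does not depend on $t$. Since the data have the same law in both models, the inequality $\|x-y\|_2^2\le2\|x\|_2^2+2\|y\|_2^2$ shows that $e_n\ge c$ under one of them. ■
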